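# The Best Computable Approximation Ratio for the Many-Decoder Heegard-Berger Problem with $L$ Degraded Reconstruction Sets Is Exactly $L$

Claude

*Autonomous unpublished manuscript*

### Abstract

We study lossless source coding with arbitrary side information at several decoders whose reconstruction sets form a chain of $L\ge2$ levels. With two decoders, Benammar and Zaidi found the optimal rate in single-letter form and showed that joint compression of the source components can beat successive compression. With any number of decoders, the optimal rate lies between the cut-set bound and the rate of successive compression, which differ by a factor of at most $L$. We prove that, over all numbers of decoders, no computable expression improves this factor. For every $L$ and $\epsilon>0$ there is a fixed number of decoders for which it is undecidable whether the optimal rate is at most $1+\epsilon$ times the cut-set bound or at least $L-\epsilon$ times that bound. The sources are memoryless, with rational probabilities and finite alphabets of unbounded size. The proof combines $\mathrm{MIP}^*=\mathrm{RE}$ with a dimension-free rigidity inequality for the heat flow.

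## I. Introduction

The theory of source coding with decoder side information [1] is complete for few models with more than one decoder. Sgarro [2] solved the case in which all decoders recover the whole source. Heegard and Berger [3] allowed different requirements at different decoders and solved the case of degraded side information. Later solutions rely on other orderings [4], [5] or on a product structure [6]. For many decoders with arbitrary side information, an achievable rate was given by Timo, Chan and Grant [7].

Benammar and Zaidi [8] ordered the *reconstruction sets* instead. In their model, one decoder recovers $(S_1,S_2)$ and the other recovers $S_2$. They obtained a single-letter formula for arbitrary side information. It shows that *joint* compression, with a common description that involves $S_1$, can be strictly better than *successive* compression of $S_2$ and then $S_1$. They raised the case of many decoders in [8, Remark 3]. The suboptimality of superposition coding in a related three-receiver channel problem [9] suggests that the direct extension of their formula may fail. One could still hope for a different formula, or at least for a good approximation.

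In this work, we determine how good such an approximation can be. With $L$ nested reconstruction sets, successive compression is always within a factor $L$ of the optimum. We show that no algorithm guarantees a smaller factor for all numbers of decoders. In fact, it is undecidable whether joint compression gains almost the whole factor $L$ or almost nothing. The number of decoders needed depends only on $L$ and on the tolerance, while the alphabets grow with the instance. The case $L=2$ is the lossless model of [8] with several decoders of each of its two kinds.

Undecidability is known for other coding problems. Li [10] proved it for the solvability of network coding, and [11] treats an exact threshold question for index coding, with no conclusion about approximation. The closest work is that of Wydaeghe [12], who uses $\mathrm{MIP}^*=\mathrm{RE}$ [13] to prove that Gaussian network capacity is uncomputable and to find the order of the best computable additive error. That paper also surveys recent results for discrete channels. Here we identify an exact multiplicative threshold, which requires amplifying a small undecidable gap to the largest possible one.

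### A. Outline and Notation

Section II defines the model. Section III states the main result and reduces it to a statement about common descriptions. Section IV gives the entropy inequalities behind that statement. The proofs are in Appendices A–D.

Logarithms are natural, and $[i:j]=\{i,\dots,j\}$. Matrices are real. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|^2=\langle A,A\rangle$, and $\|A\|_{\rm op}$ for the operator norm. A symmetric matrix splits into positive and negative parts as $J=J_+-J_-$. A $d\times d$ matrix $A$ acts on $\mathbb R^d\otimes\mathbb R^n$ as $A\otimes I_n$, which we again denote by $A$. Projections are orthogonal, and lists may contain repetitions. The letter $\mathsf M$ denotes a Turing machine run on the empty input. A constant is *absolute* if it depends neither on $\mathsf M$ nor on any dimension or block length.

## II. Problem Setup and Definitions

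*Definition 1:* An *instance* with $L$ levels and $K$ decoders consists of a rational pmf of finite-valued variables $(S_1,\dots,S_L,Y_1,\dots,Y_K)$ and levels $\ell_1,\dots,\ell_K\in[1:L]$, with every level occurring. The source is memoryless. Write $S_{\ge\ell}=(S_\ell,\dots,S_L)$.

A code of length $n$ maps $S_{\ge1}^n$ to a message $W\in[1:M_n]$. Decoder $k$ estimates $S_{\ge\ell_k}^n$ from $(W,Y_k^n)$. The optimal rate $R$ is the infimum of $\limsup\frac1n\log M_n$ over sequences of codes whose error probabilities vanish at all decoders. □

Define the cut-set bound and the rate of successive compression by

$$R_{\rm cut}=\max_kH(S_{\ge\ell_k}|Y_k),\qquad R_{\rm suc}=\sum_{\ell=1}^L\ \max_{k:\,\ell_k\le\ell}H(S_\ell|S_{\ge\ell+1},Y_k).$$

Fano's inequality, and Sgarro's theorem [2] applied to one component at a time, give

$$R_{\rm cut}\le R\le R_{\rm suc}\le L\,R_{\rm cut}.\tag{1}$$

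*Definition 2:* A real function of the instance is *computable* if an algorithm evaluates it to any requested accuracy. It is *lower semicomputable* if an algorithm lists rationals whose supremum is its value. □

The usual single-letter expressions with computable cardinality bounds are computable. So are their $n$-letter versions, for any $n$ that can be computed from the instance.

## III. HB Problem with Degraded Reconstruction Sets and Many Decoders

### A. Main Result

*Theorem 1:* For every $L\ge2$ and $\epsilon>0$, there are an integer $K$ and an algorithm that maps each Turing machine $\mathsf M$ to an instance with $L$ levels, $K$ decoders and $R_{\rm cut}>0$, such that:

i) if $\mathsf M$ halts, then $R\le(1+\epsilon)R_{\rm cut}$;

ii) if $\mathsf M$ does not halt, then $R\ge(L-\epsilon)R_{\rm cut}$.

The components $S_1,\dots,S_L$ of these instances are independent and uniform.

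**Proof:** See Appendix A.

*Corollary 1 (Optimal Ratio):* The computable function $R_{\rm suc}$ satisfies $R\le R_{\rm suc}\le LR$ on all $L$-level instances. For each $c<L$ there is a $K$ such that no computable $\hat R$ satisfies $R\le\hat R\le cR$ on all $L$-level instances with $K$ decoders.

**Proof:** The first claim follows from (1). For the second, choose $\epsilon$ with $c(1+\epsilon)<L-\epsilon$. Evaluating $\hat R/R_{\rm cut}$ would decide halting. □

*Corollary 2 (Inner and Outer Bounds):* For every $L\ge2$ and $\epsilon>0$ there is a $K$ such that the following holds on $L$-level instances with $K$ decoders and $R_{\rm cut}>0$.

i) For every computable upper bound $\overline R\ge R$, some instance has $R\le(1+\epsilon)R_{\rm cut}$ and $\overline R\ge(L-\epsilon)R_{\rm cut}$.

ii) For every lower semicomputable lower bound $\underline R\le R$, some instance has $R\ge(L-\epsilon)R_{\rm cut}$ and $\underline R\le(1+\epsilon)R_{\rm cut}$.

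**Proof:** Apply Theorem 1 with $\epsilon/2$. If i) failed, $\overline R/R_{\rm cut}$ would be below $L-\epsilon$ for halting machines and at least $L-\epsilon/2$ for the others, which would decide halting. If ii) failed, $\underline R>(1+\epsilon)R_{\rm cut}$ would hold exactly for the non-halting machines, and these could then be enumerated. □

*Remark 1:* Thus every computable achievable rate is, on some source, almost as poor as successive compression, although the cut-set bound is almost achievable there. Every enumerable family of converse bounds is, on some source, almost as poor as the cut-set bound, although successive compression is almost optimal there. □

*Remark 2:* The converse uses the decoding requirement only through Fano's inequality, so it also holds for vanishing Hamming distortion. Since $L$ is arbitrary, the rate-distortion function of the general many-decoder problem of [3], [7] has no computable approximation within any constant factor. □

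### B. Discussion

For $K=L=2$, [8, Corollary 1] gives

$$R=\min_{P_{U|S_1S_2}}\max\big\{H(S_1S_2|Y_1),\ H(S_1S_2|Y_2)+H(S_1|Y_1S_2U)-H(S_1|Y_2S_2U)\big\}.$$

This is computable, because the support lemma bounds the alphabet of $U$. With degraded side information, a single-letter formula holds for every $K$ [3]. Theorem 1 shows that degraded reconstruction sets cannot replace degraded side information when there are many decoders. Our $K$ grows as $\epsilon\to0$, and we do not determine the best ratio for a given small $K\ge3$.

Undecidability enters through the following known result. A *game with $\nu$ answers* is a finite list $E$ of equally likely tests. In test $e$, player $i\in\{1,2\}$ receives a question $x_i(e)$. The players lose if their pair of answers lies in a set $\mathcal L_e\subseteq[1:\nu]^2$. A *quantum strategy* consists of a unit vector $\psi$ in a tensor product of two finite-dimensional Hilbert spaces and positive semidefinite operators $F_{i,x,a}$ on the $i$th space, with $\sum_aF_{i,x,a}=I$. On questions $(x,y)$, it answers $(a,a')$ with probability $\langle\psi,(F_{1,x,a}\otimes F_{2,y,a'})\psi\rangle$.

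*Theorem 2 (Ji et al. [13], Dong et al. [14]):* There are absolute constants $\nu$ and $\delta_0>0$ and an algorithm that maps $\mathsf M$ to a game with $\nu$ answers, such that:

i) if $\mathsf M$ halts, there are $n\ge1$ and projections $P_{i,x,a}$ on $\mathbb R^n$ with $\sum_aP_{i,x,a}=I$ and $P_{1,x_1(e),a}P_{2,x_2(e),a'}=0$ for all $e$ and $(a,a')\in\mathcal L_e$;

ii) otherwise, every quantum strategy loses with probability at least $\delta_0$.

See also [15, Section 1 and Theorem 2.2] and [16, Section 3.1]. Part i) is the existence of a perfect synchronous strategy, with complex matrices written in real form.

### C. Utility of the Common Description

Joint compression helps when one description is informative for some decoders and almost known to the others. The next theorem says that the existence of such a description is undecidable, with an arbitrarily large ratio between the two quantities.

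Let $X$ be uniform on a finite set $\mathcal X$, and let $Y_i$ be its output through a channel $C_i$. A *description* of length $n$ is a finite-valued, possibly random, function $W$ of $X^n$, generated independently of the channel noise. Put

$$\mathsf I_i(W)=\tfrac1nI(W;X^n|Y_i^n).$$

*Theorem 3:* For every rational $\epsilon\in(0,1)$ there are integers $b<m$ and an algorithm that maps $\mathsf M$ to a finite set $\mathcal X$ and rational channels $C_1,\dots,C_m$ from $\mathcal X$ to $\mathcal X$, such that $\sum_{i>b}H(X|Y_i)\ge1$ and:

i) if $\mathsf M$ halts, some description satisfies $\sum_{i>b}\mathsf I_i(W)\ge1$ and $\sum_{i\le b}\mathsf I_i(W)\le\epsilon$;

ii) otherwise, every description of every length $n$ satisfies

$$\sum_{i>b}\mathsf I_i(W)\le\epsilon\Big(\sum_{i\le b}\mathsf I_i(W)+\tfrac1nI(W;X^n)+1\Big).\tag{2}$$

**Proof:** See Appendix B.

## IV. Entropy Inequalities for Gaussian Side Information

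The channels of Theorem 3 add discretized Gaussian noise. In this section we study information as a function of the noise covariance.

### A. Role of the Noise Scale

*Definition 3:* Let $X$ have a smooth positive density on a flat torus. Let $\Gamma$ be a linear map from $\mathbb R^d\otimes\mathbb R^n$ to the Euclidean space covering the torus, and let $Z_\Sigma\sim\mathcal N(0,\Sigma\otimes I_n)$ be independent of $X$. The function

$$f(\Sigma)=h(X+\Gamma Z_\Sigma)-h(X),\qquad\Sigma\succeq0,$$

is called a *profile* of dimension $d$. □

Let $u$ be the log-density of $X+\Gamma Z_\Sigma$, and let $\nabla=\Gamma^T\operatorname{grad}$. Write $s_\Sigma=\nabla u$ and $J_\Sigma=-\nabla^2u$, both evaluated at $X+\Gamma Z_\Sigma$. The derivatives of $f$ in symmetric directions $A,B$ are

$$\partial_Af=\tfrac12\mathbb E\,s_\Sigma^TAs_\Sigma,\qquad\partial_A\partial_Bf=-\tfrac12\mathbb E\operatorname{tr}(J_\Sigma AJ_\Sigma B).\tag{3}$$

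Such identities are standard [17], [18], and Appendix D recalls the calculation. They show that $f$ is nonnegative and monotone, and that $f(tI)$ is concave in $t$ and is $O(t)$. Also, $f$ is bounded because the torus is compact. Hence

$$\Phi_f(\Sigma)=\int_0^\infty f(t\Sigma)\,t^{-3/2}\,dt$$

is finite and monotone, and $\Phi_f(c\Sigma)=\sqrt c\,\Phi_f(\Sigma)$.

For a projection $P$ on $\mathbb R^d\otimes\mathbb R^n$, a linear Gaussian description gives the analogous functions

$$f_P(\Sigma)=\tfrac12\log\det(I+P\Sigma P),\qquad\Phi_P(\Sigma)=\int_0^\infty f_P(t\Sigma)\,t^{-3/2}dt=\pi\operatorname{tr}(P\Sigma P)^{1/2}.$$

The reason for averaging over scales is that $\operatorname{tr}(P\Sigma P)^{1/2}$ is multiplicative under tensor products. A fixed gap can therefore be raised to any power. Products were used in a similar spirit to amplify index coding gaps in [19].

### B. An Undecidable Inequality

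*Theorem 4:* There are an absolute $\gamma\in(0,1)$ and an algorithm that maps $\mathsf M$ to an integer $d$ and two lists $\mathcal A,\mathcal B$, of absolute lengths, of rational $d\times d$ matrices $\frac12I\preceq\Sigma\preceq2I$, such that:

i) if $\mathsf M$ halts, then $\sum_{\mathcal B}\Phi_P\le\gamma\sum_{\mathcal A}\Phi_P$ for some $n$ and some projection $P$ on $\mathbb R^d\otimes\mathbb R^n$ of rank at least $n$;

ii) otherwise, $\sum_{\mathcal A}\Phi_f\le\sum_{\mathcal B}\Phi_f$ for every profile $f$ of dimension $d$.

**Proof:** See Appendix C.

The proof extracts a quantum strategy from $J_\Sigma$. This requires $J_\Sigma$ to be nearly positive semidefinite, which fails for general codes. The next lemma shows that a symmetry of $J_\Sigma$ forces it. For a function $\phi$ of a matrix, put

$$[\![\phi(J)]\!]=\int_0^\infty t^{1/2}\,\mathbb E\,\phi(J_{tI})\,dt.$$

By (3) and two integrations by parts, $\mu:=[\![\|J\|^2]\!]=\Phi_f(I)/2<\infty$.

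*Lemma 1 (Rigidity):* Let $d$ be even, and split $\mathbb R^d$ into two halves. Let $J^\perp$ be the component of $J$ orthogonal to the block matrices of the form $\operatorname{diag}(G,G)$. Every profile satisfies

$$[\![\|J_-\|^2]\!]\le56\sqrt{\mu\,[\![\|J^\perp\|^2]\!]}.$$

**Proof:** See Appendix D.

*Remark 3:* Lemma 1 is related to the Kac–Bernstein characterization of Gaussians through two independent copies, as used in [20]. What we need here is a constant that is independent of $d$, $n$ and the law of $X$. □

## Appendix A
## Proof of Theorem 1

We assume Theorem 3. Fix a rational $\epsilon<1/4$ and take $\mathcal X,C_1,\dots,C_m$ from that theorem. Theorem 1 will follow from (4), (6) and (7) by taking $\epsilon$ small enough.

### A. Construction

Let $S$ be an array of $m$ rows, each consisting of $N$ independent uniform entries from $\mathcal X$. For a permutation $\pi$ of $[1:m]$ and $\mathcal J\subseteq[1:m]$, obtain $Y^{\pi,\mathcal J}$ from $S$ as follows. For each $i\in\mathcal J$, pass the entries of row $\pi(i)$ independently through $C_i$. Leave the other rows unchanged. Put $\mathcal J_0=[1:b]$ and $\mathcal J_1=[b+1:m]$.

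Let $\Lambda=\lfloor e^{N/2}\rfloor$ and $g=\log\Lambda$, so that $N/3\le g\le N/2$ for large $N$. Let $\tilde Y^\pi$ consist of $Y=Y^{\pi,\mathcal J_1}$ and an ordered list of $\Lambda$ arrays. The list contains $S$ at a uniformly random position $T$, and its other members are drawn independently from $P_{S|Y}(\cdot|Y)$. Given $Y$, the members of the list are i.i.d. whatever the value of $T$. Hence $T$ is independent of $\tilde Y^\pi$.

*Lemma 2:* Index the entries of $S$ and $Y$ as $X_j$ and $Y_j$, $j\in[1:mN]$. Let $V=(V_j)$ be finite-valued and independent of the randomness used to form the list. Suppose that the triples $(X_j,Y_j,V_j)$ are independent and that $\sum_jI(X_j;V_j|Y_j)\ge N$. If $N$ exceeds a bound computable from $m,|\mathcal X|,\epsilon$, then $H(T|\tilde Y^\pi,V)\le\epsilon g$.

**Proof:** Give an array $x$ the score $\imath(x)=\sum_j\log\frac{P(x_j|Y_j,V_j)}{P(x_j|Y_j)}$. The score of $S$ has mean at least $N$. Since $p\log^2p\le1$ on $[0,1]$, its variance is at most $4mN|\mathcal X|$. Any other member $S'$ of the list has $\mathbb Ee^{\imath(S')}\le1$. By the Chebyshev and Markov inequalities, the threshold $3N/4$ identifies $T$ with error probability at most $64m|\mathcal X|/N+e^{-N/4}$. Apply Fano's inequality. □

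Fix such an $N$. We have $H(S|\tilde Y^\pi)=g-H(T|\tilde Y^\pi,S)$. Since $\sum_{i>b}H(X|Y_i)\ge1$ in Theorem 3, Lemma 2 applies with $V=S$, and so $H(S|\tilde Y^\pi)\in[(1-\epsilon)g,g]$.

Let $S_1,\dots,S_L$ be independent copies of $S$. For every $\ell$ and every tuple of permutations $(\pi_1,\dots,\pi_\ell)$, introduce a decoder of level $\ell$ with side information

$$\big(Y_1^{\pi_1,\mathcal J_0},\dots,Y_{\ell-1}^{\pi_{\ell-1},\mathcal J_0},\ \tilde Y_\ell^{\pi_\ell},\ S_{\ell+1},\dots,S_L\big).$$

Here a subscript names the component being observed, and the noises are independent. All probabilities are rational, and $K=\sum_{\ell\le L}(m!)^\ell$ does not depend on $\mathsf M$. Moreover,

$$(1-\epsilon)g\le R_{\rm cut}\le g.\tag{4}$$

### B. Proof of converse

Suppose that $\mathsf M$ does not halt. For a description $W$ of $S^n$ and a uniform permutation $\pi$, define

$$F(\mathcal J)=\tfrac1n\mathbb E_\pi I\big(W;S^n\big|(Y^{\pi,\mathcal J})^n\big).$$

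We first show that

$$F(\mathcal J_1)\le F(\mathcal J_0)+\tfrac{2\epsilon}nI(W;S^n)+\epsilon N.\tag{5}$$

For $i\notin\mathcal J$, independence of the rows gives

$$F(\mathcal J\cup\{i\})-F(\mathcal J)=\tfrac1n\mathbb E_\pi I(W,O;X_\rho^n|Y_{\rho,i}^n).$$

Here $\rho=\pi(i)$, $X_\rho$ is row $\rho$, $Y_{\rho,i}$ is its output through $C_i$, and $O$ is the part of $(Y^{\pi,\mathcal J})^n$ outside row $\rho$. Enlarging $\mathcal J$ degrades $O$. Thus $F$ is monotone and submodular, and $F(\emptyset)=0$.

Now take $\mathcal J=\mathcal J_0$ and draw $\rho$ uniformly outside $\pi(\mathcal J_0)$. For every $i\in[1:m]$, put $G_i=\frac1n\mathbb E_{\pi,\rho}I(W,O;X_\rho^n|Y_{\rho,i}^n)$.

For $i>b$, we have $G_i=F(\mathcal J_0\cup\{i\})-F(\mathcal J_0)$. Monotonicity and submodularity give

$$F(\mathcal J_1)\le F([1:m])\le F(\mathcal J_0)+\sum_{i>b}G_i.$$

For $i\le b$, revealing rows $\pi(i),\dots,\pi(b)$ in $O$ can only increase $G_i$. Also, $(\pi(1),\dots,\pi(i-1),\rho)$ has the law of $(\pi(1),\dots,\pi(i))$. Therefore $G_i\le F([1:i])-F([1:i-1])$, and

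$$\sum_{i\le b}G_i\le F(\mathcal J_0)\le\tfrac1nI(W;S^n).$$

For fixed $\pi$ and $\rho$, the pair $(W,O)$ is a description of length $nN$ of $X_\rho^n$, and $I(W,O;X_\rho^n)\le I(W;S^n)$. Averaging (2) gives $\sum_{i>b}G_i\le\epsilon\big(\sum_{i\le b}G_i+\frac1nI(W;S^n)+N\big)$. This proves (5).

Consider a reliable sequence of codes for the instance, with messages $W$ and rates at most $R'$. Let $w_\ell$ be the average over the permutations of

$$\tfrac1nH\big(W\,\big|\,(Y_1^{\pi_1,\mathcal J_0},\dots,Y_\ell^{\pi_\ell,\mathcal J_0},S_{\ge\ell+1})^n\big).$$

Then $w_0=0$ and $w_L\le R'$. Let $w'_\ell$ be the average of $\frac1nH(W|Y_k^n)$ over the decoders of level $\ell$. Since $H(W|Y_k^n)=I(W;S_\ell^n|Y_k^n)+H(W|Y_k^n,S_\ell^n)$, Fano's inequality gives

$$w'_\ell\ge(1-\epsilon)g+w_{\ell-1}-o(1).$$

For an upper bound, drop the lists from the conditioning. Let $O'$ collect the decoder's observations of the components other than $S_\ell$. For any observation $Y$ of $S_\ell$,

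$$I(W,O';S_\ell^n|Y^n)=H(W|Y^n,O')-H(W|S_\ell^n,O'),$$

and the last term does not depend on $Y$. Moreover, $I(W,O';S_\ell^n)\le nR'$. Applying (5) to the description $(W,O')$ of $S_\ell^n$ yields

$$w'_\ell\le w_\ell+2\epsilon R'+3\epsilon g.$$

Combining the two bounds and summing over $\ell$, we obtain

$$R\ge\frac{L(1-4\epsilon)}{1+2L\epsilon}\,g.\tag{6}$$

### C. Proof of achievability

Suppose that $\mathsf M$ halts. Let $W$ be the description in Theorem 3 i), let $n_0$ be its length, and fix $n\ge2n_0/\epsilon$.

*Common description:* We stagger the blocks, as in diagonal layering [21]. For each entry $j$ of $S$, draw an independent offset $o_j$ uniformly from $[0:n_0-1]$. Apply the test channel of $W$ independently to $X_j^n$ on every block $o_j+n_0q+[1:n_0]$, $q=0,1,\dots$, that lies in $[1:n]$. Let $U_j$ consist of $o_j$ and the outputs, and put $U=(U_j)$. For every $\pi$,

$$I\big(U;S^n\big|(Y^{\pi,\mathcal J_0})^n\big)\le nN\sum_{i\le b}\mathsf I_i(W)\le3\epsilon gn.$$

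Next, take $Y=Y^{\pi,\mathcal J_1}$ and a time $t\in[n_0:n-n_0]$. Put $V_j=(U_j,X_j^{t-1},Y_j^n)$. The position of $t$ in its block is uniform. If entry $j$ lies in row $\pi(i)$ with $i>b$, the chain rule within a block gives

$$I(X_{j,t};V_j|Y_{j,t})=\frac1{n_0}\sum_{v=1}^{n_0}I(X_v;W|X^{v-1},Y_i^{n_0})=\mathsf I_i(W).$$

These quantities sum to at least $N$, and the triples $(X_{j,t},Y_{j,t},V_j)$ are independent across $j$. By Lemma 2, the array at time $t$ has conditional entropy at most $\epsilon g$ given $U$, the earlier arrays and $(\tilde Y^\pi)^n$. At the other times this entropy is at most $g$. Hence

$$H\big(S^n\big|U,(\tilde Y^\pi)^n\big)\le n\epsilon g+2n_0g\le2\epsilon gn.$$

Generate such a description independently for each of $S_1,\dots,S_L$, and call the collection $\mathbf U$.

*Encoding and decoding:* Treat blocks of length $n$ as letters, and use standard covering and binning [22, Chapters 10 and 11]. The encoder covers the source by a $\mathbf U$-codeword and sends a bin index from which all decoders recover it. Any rate per source symbol above

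$$\max_k\tfrac1nI(\mathbf U;S_{\ge1}^n|Y_k^n)\le g+3(L-1)\epsilon g$$

suffices. Indeed, at level $\ell$ the component $S_\ell$ contributes at most $g$, each earlier component at most $3\epsilon g$, and the later ones nothing.

For each $\ell$, the encoder also sends a bin index of the $S_\ell$-sequence, at a rate just above $2\epsilon g$. Every decoder of level $\ell$ recovers that sequence by joint typicality with its side information and the $\mathbf U$-codeword. It already knows the later components. Therefore

$$R\le(1+5L\epsilon)g.\tag{7}$$

□

## Appendix B
## Proof of Theorem 3

We assume Theorem 4.

### A. Construction

*Tensor powers:* Let $\mathcal A_r$ be the list of all $r$-fold tensor products of members of $\mathcal A$, and define $\mathcal B_r$ likewise. These matrices have size $D=d^r$ and spectrum in $[2^{-r},2^r]$.

If $f$ is a profile, so is $\Sigma\mapsto f(\Sigma_1\otimes\Sigma\otimes\Sigma_2)$: compose $\Gamma$ with $\Sigma_1^{1/2}\otimes I\otimes\Sigma_2^{1/2}$ and absorb the fixed factors into $\mathbb R^n$. If $\mathsf M$ does not halt, we may therefore replace one factor at a time and get

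$$\sum_{\mathcal A_r}\Phi_f\le\sum_{\mathcal B_r}\Phi_f\quad\text{for every profile of dimension }D.\tag{8}$$

If $\mathsf M$ halts, rename $P^{\otimes r}$ as $P$ and $n^r$ as $n$. Then $\operatorname{rank}P\ge n$, and multiplicativity gives

$$\sum_{\mathcal B_r}\Phi_P\le\gamma^r\sum_{\mathcal A_r}\Phi_P.\tag{9}$$

*Finitely many scales:* Let $v\ge r$ be an integer and $\tau=4^{-2v}$. Form two lists.

- $\mathcal A^*$ contains $4^i\Sigma$ with multiplicity $2^{v-i}$, for $\Sigma\in\mathcal A_r$ and $|i|\le r$.
- $\mathcal B^*$ contains $4^i\Sigma$ with multiplicity $\lceil2^{v-i}\rceil$, for $\Sigma\in\mathcal B_r$ and $|i|\le2v$. It also contains $\tau I$ with multiplicity $2^{3v+r+1}(|\mathcal A_r|+|\mathcal B_r|)$.

Since $\int_{4^i}^{4^{i+1}}t^{-3/2}dt=2^{-i}$, every nonnegative monotone $f$ satisfies

$$\Psi_f\le\Phi_f\le2\Psi_f,\qquad\text{where }\Psi_f(\Sigma)=\sum_{i\in\mathbb Z}2^{-i}f(4^i\Sigma).\tag{10}$$

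Let $P$ be any projection, and put $\alpha=\sum_{\mathcal A_r}\operatorname{tr}(P\Sigma P)^{1/2}\ge2^{-r}\operatorname{rank}P$. For each nonzero eigenvalue $\lambda$ of $P\Sigma P$, some $|i|\le r$ has $1\le4^i\lambda<4$. For this $i$, we have $2^{-i}\cdot\frac12\log(1+4^i\lambda)\ge\sqrt\lambda/6$. Hence

$$\sum_{\mathcal A^*}f_P\ge2^v\alpha/6.\tag{11}$$

For the projection in (9), inequality (10) gives

$$\sum_{\mathcal B^*}f_P\le2^v\pi\gamma^r\alpha+O_r(v^2)\operatorname{rank}P.$$

The last term covers the rounding of the multiplicities and the copies of $\tau I$, and its constant depends only on $r$.

Choose $r$ and then $v$, depending only on $\epsilon$, so that $2^{v-r}\ge12$, $2^{1-v}|\mathcal B_r|\le\epsilon$, and in the halting case

$$\sum_{\mathcal B^*}f_P\le\frac{\epsilon^2}{12}\sum_{\mathcal A^*}f_P.\tag{12}$$

Let $\Sigma_1,\dots,\Sigma_b$ consist of $\lceil2/\epsilon\rceil\le3/\epsilon$ copies of $\mathcal B^*$, and let $\Sigma_{b+1},\dots,\Sigma_m$ be the list $\mathcal A^*$. The numbers $b$ and $m$ depend only on $\epsilon$.

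*Finite channels:* For a large integer $M$, let $\mathcal X=(M^{-1}\mathbb Z/M\mathbb Z)^D$. Channel $C_i$ is $Y=X+[Z]$, where $Z\sim\mathcal N(0,\Sigma_i)$ and $[\cdot]$ rounds each coordinate to the nearest multiple of $1/M$. Below, $o(1)$ denotes a quantity with a computable bound that vanishes as $M\to\infty$, uniformly in the description and its length. We choose $M$ so that these errors, summed over all $m$ channels, are at most $\epsilon/8$.

Suppose that two observations $Y,Y'$ of $X$ can be coupled to differ with probability $\delta$. Conditioning on whether they differ gives $I(X;Y|Y')\le h_2(\delta)+\delta\log|\mathcal X|$, where $h_2$ is the binary entropy. Since $I(W;Y^n|Y'^n)\le nI(X;Y|Y')$, and symmetrically,

$$\tfrac1n\big|I(W;X^n|Y^n)-I(W;X^n|Y'^n)\big|\le h_2(\delta)+2D\delta\log M.\tag{13}$$

This is $o(1)$ when $\delta=O(1/M)$. In particular, we may make the transition probabilities rational at a cost of $o(1)$.

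### B. Proof of converse

Suppose that $\mathsf M$ does not halt, and let $W$ be a description. Let $\xi,\xi'$ be independent and uniform on $[-\frac1{2M},\frac1{2M})^D$. Then $X_*=X+\xi$ is uniform on the torus $(\mathbb R/M\mathbb Z)^D$ and determines $X$. Put

$$f(\Sigma)=I(W;X^n|X_*^n+Z_\Sigma)=h(X_*^n+Z_\Sigma|W)-h(X_*^n|W).$$

Observing $Y$ is equivalent to observing $Y+\xi'$. The laws of $[Z]+\xi'$ and $Z+\xi$ are both within $O(1/M)$ of the law of $Z$ in total variation, because the Gaussian density has an integrable gradient. By (13), $\mathsf I_i(W)=\frac1nf(\Sigma_i)+o(1)$.

Let $\tilde f(\Sigma)=f(\Sigma+\tau I)-f(\tau I)$. This is an average of profiles over the values of $W$, so it satisfies (8). We also have

$$f(\Sigma)-f(\tau I)\le\tilde f(\Sigma)\le f(\Sigma)\le I(W;X^n),\qquad\tilde f(tI)\le\tfrac t\tau f(\tau I).\tag{14}$$

The first inequality is monotonicity. The second is data processing, since $f(\Sigma)=I(Z_\Sigma;X_*^n+Z_\Sigma|W)$ and $\tilde f$ is the same quantity with additional noise. The last holds because $f(tI)$ is nonnegative and concave for $t>0$.

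For $\Sigma\in\mathcal B_r$, apply (14) to the terms $i>2v$ and $i<-2v$ of $\Psi_{\tilde f}$, using $\Sigma\preceq2^rI$. This gives

$$\Psi_{\tilde f}(\Sigma)\le\sum_{|i|\le2v}2^{-i}f(4^i\Sigma)+2^{-2v}I(W;X^n)+2^{2v+r}f(\tau I).$$

Since $|\mathcal A^*|\le2^{v+r+1}|\mathcal A_r|$, inequalities (14), (10) and (8) yield

$$\begin{aligned}\sum_{\mathcal A^*}f&\le2^v\sum_{\mathcal A_r}\Psi_{\tilde f}+|\mathcal A^*|f(\tau I)\\&\le2^{v+1}\sum_{\mathcal B_r}\Psi_{\tilde f}+|\mathcal A^*|f(\tau I)\ \le\ 2\sum_{\mathcal B^*}f+\epsilon I(W;X^n).\end{aligned}$$

Finally, $2\sum_{\mathcal B^*}f\le\epsilon\sum_{i\le b}f(\Sigma_i)$. Dividing by $n$ and adding the discretization errors proves (2).

### C. Proof of achievability

Let $P$ be any projection on $\mathbb R^D\otimes\mathbb R^n$. Represent $X$ and $Y$ in $[0,M)^D$, and set $U=PX^n+G$, with $G$ an independent standard Gaussian vector. We claim that, for channel $C_i$ and uniformly in $P$ and $n$,

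$$\tfrac1nI(U;X^n|Y^n)=\tfrac1nf_P(\Sigma_i)+o(1).\tag{15}$$

Write $X=Y-[Z]+M\kappa$ with $\kappa\in\mathbb Z^D$. Each coordinate satisfies $\mathbb E|\kappa_j|=\mathbb E|[Z]_j|/M$, so $H(\kappa)=o(1)$. Also, $Y$ is independent of $Z$ because $X$ is uniform. Both $h(U|Y^n)$ and $h(G-P[Z]^n)$ therefore exceed $h(G-P[Z]^n|Y^n,\kappa^n)$ by an amount in $[0,nH(\kappa)]$.

To remove the rounding, interpolate as in the HWI inequality [23]. Let $V=P(Z^n-[Z]^n)$ and $A_\theta=G-PZ^n+\theta V$. The derivative of $h(A_\theta)$ is $-\mathbb E\langle V,s_\theta\rangle$, where $s_\theta=-\mathbb E[G|A_\theta]$ is the gradient of the log-density at $A_\theta$. We have $\mathbb E\|s_\theta\|^2\le Dn$ and $\|V\|^2\le Dn/M^2$, so $|h(A_1)-h(A_0)|\le Dn/M$. Since $h(A_0)-h(G)=f_P(\Sigma_i)$ and $I(U;X^n|Y^n)=h(U|Y^n)-h(G)$, (15) follows.

Taking $n=1$ and $P=I$ in (11) and (15) gives $\sum_{i>b}H(X|Y_i)\ge1$, whether or not $\mathsf M$ halts.

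If $\mathsf M$ halts, take $P$ from (9) and put $\beta=\frac1n\sum_{\mathcal A^*}f_P$. Then $\beta\ge2$ by (11). By (12) and (15),

$$\sum_{i>b}\mathsf I_i(U)\ge\beta-\frac\epsilon8>1,\qquad\sum_{i\le b}\mathsf I_i(U)\le\frac{\epsilon\beta}4+\frac\epsilon8<\epsilon\sum_{i>b}\mathsf I_i(U).$$

A sufficiently fine finite quantization of $U$ preserves both strict inequalities. Erase the quantized value with an independent coin whose bias makes the first sum equal to one. The result satisfies i). □

## Appendix C
## Proof of Theorem 4

All implied constants in this appendix are absolute. Take the game of Theorem 2.

### A. A quadratic form for the game

We use the description of quantum strategies by Gram matrices of positive semidefinite matrices [24], in a robust form.

Let $c=(e,i,a)$ range over $E\times\{1,2\}\times[1:\nu]$, a set of size $d_0$. Consider a family $\sigma=(\sigma_c)$ of symmetric $n\times n$ matrices. Let $\bar\sigma_{e,i,a}$ be the average of $\sigma_{e',i,a}$ over the tests $e'$ with $x_i(e')=x_i(e)$. Let $\rho$ be the average of $\sum_a\sigma_{e,i,a}$ over $(e,i)$. Define

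$$\mathcal E(\sigma)=\sum_c\|\sigma_c-\bar\sigma_c\|^2+\sum_{e,i}\Big\|\sum_a\sigma_{e,i,a}-\rho\Big\|^2+\sum_e\sum_{(a,a')\in\mathcal L_e}\langle\sigma_{e,1,a},\sigma_{e,2,a'}\rangle.$$

Then $\mathcal E(\sigma)=\sum_{c,c'}\Omega_{cc'}\langle\sigma_c,\sigma_{c'}\rangle$ for a rational symmetric matrix $\Omega$ with $\sum_{c'}|\Omega_{cc'}|\le2+2\nu+\nu\le5\nu$.

If $\mathsf M$ halts, the choice $\sigma_{e,i,a}=P_{i,x_i(e),a}$ gives $\mathcal E(\sigma)=0$. If it does not halt, we claim that for an absolute $\eta_0>0$,

$$\mathcal E(\sigma)\ge\eta_0\sum_c\|\sigma_c\|^2\quad\text{whenever all }\sigma_c\succeq0.\tag{16}$$

Normalize so that $\sum_c\|\sigma_c\|^2=|E|$, and suppose that $\mathcal E(\sigma)=\omega|E|$ with $\omega\le1/2$. All three terms of $\mathcal E$ are nonnegative. By positivity,

$$1\le\mathbb E_e\sum_i\Big\|\sum_a\sigma_{e,i,a}\Big\|^2\le2\|\rho\|^2+\omega,$$

so $\|\rho\|^2\ge1/4$. By Cauchy–Schwarz, $\|\rho\|^2\le\nu$.

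Put $\rho_{e,i}=\sum_a\bar\sigma_{e,i,a}$. Jensen's inequality gives $\mathbb E_e\|\rho_{e,i}-\rho\|^2\le\omega$. We can write

$$\bar\sigma_{e,i,a}=\rho_{e,i}^{1/2}F_{i,x_i(e),a}\,\rho_{e,i}^{1/2},\qquad F_{i,x,a}\succeq0,\qquad\sum_aF_{i,x,a}=I,$$

by inverting $\rho_{e,i}$ on its range and assigning its kernel to the first answer. Set $\sigma'_{e,i,a}=\rho^{1/2}F_{i,x_i(e),a}\,\rho^{1/2}$.

For $G,G'\succeq0$, the Schatten 4-norm satisfies $\|G^{1/2}-G'^{1/2}\|_4^2\le\|G-G'\|$ [25, Theorem X.1.3]. Hölder's inequality then gives

$$\|\sigma'_{e,i,a}-\bar\sigma_{e,i,a}\|^2\le2\|\rho_{e,i}-\rho\|\,\big(\|\rho_{e,i}\|+\|\rho\|\big).$$

It follows that $\mathbb E_e\sum_{i,a}\|\sigma'_{e,i,a}-\sigma_{e,i,a}\|^2=O(\omega^{1/2})$.

Use the operators $F_{i,x,a}$ with the unit vector whose coefficient matrix is $\rho/\|\rho\|$. In test $e$, this strategy answers $(a,a')$ with probability $\langle\sigma'_{e,1,a},\sigma'_{e,2,a'}\rangle/\|\rho\|^2$. By Cauchy–Schwarz, it loses with probability $O(\omega^{1/4})$. Theorem 2 ii) bounds $\omega$ below, which proves (16).

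### B. Reduction to a bounded number of tests

Let $N_0\ge d_0$ be a common denominator of $\Omega$. Form the multigraph with $N_0|\Omega_{cc'}|$ edges between $c$ and $c'$, including loops. At most $5\nu N_0$ edges meet any vertex. Let $q$ be a power of two in $[10\nu N_0,20\nu N_0]$. Greedy coloring splits the edges into $q$ classes, each consisting of vertex-disjoint edges.

Let $A^{(j)}$ be the adjacency matrix of class $j$, with entry one for a loop. Obtain $B^{(j)}$ from it by inserting the signs of $\Omega$. Put $d=d_0q$, $A=\bigoplus_jA^{(j)}$ and $B=\bigoplus_jB^{(j)}$. These are symmetric and have operator norm at most one.

Index the $n\times n$ blocks of a matrix on $\mathbb R^d\otimes\mathbb R^n$ by pairs $(c,j)$. Let $\mathcal D$ be the space of symmetric block-diagonal matrices whose block $(c,j)$ is a matrix $\sigma_c$ independent of $j$. For $J\in\mathcal D$,

$$\operatorname{tr}(JAJB)=N_0\,\mathcal E(\sigma),\qquad\|J\|^2=q\sum_c\|\sigma_c\|^2.$$

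If $\mathsf M$ halts, $\mathcal D$ thus contains a projection $P$ of rank at least $n$ with $\operatorname{tr}(PAPB)=0$. Otherwise, (16) gives an absolute rational $\eta>0$ such that

$$\operatorname{tr}(JAJB)\ge4\eta\|J\|^2\quad\text{for }J\in\mathcal D,\ J\succeq0.\tag{17}$$

Let $J^\circ$ be the orthogonal projection of a symmetric $J$ onto $\mathcal D$. This map averages diagonal blocks, so it preserves positive semidefiniteness. We construct an absolute number of rational symmetric $d\times d$ matrices $O_k$ with $O_k^2=I$, commuting with $\mathcal D$, such that

$$\|J-J^\circ\|^2=O(\Delta(J)),\qquad\text{where }\Delta(J)=\sum_k\|O_kJO_k-J\|^2.\tag{18}$$

Kassabov [26] proved that the symmetric groups have generating sets of absolute size whose Cayley graphs have an absolute spectral gap. Such a set for the permutations of $[1:q]$ can be found by exhaustive search. Write each generator as a product of two involutions, and take these, acting on the index $j$, as matrices $O_k$. The spectral gap applies in every orthogonal representation. Hence the average $\hat J$ of $J$ under all permutations of $j$ satisfies $\|J-\hat J\|^2=O(\Delta(J))$. The block of $\hat J$ at $((c,j),(c',j'))$ depends only on $c$, $c'$ and whether $j=j'$.

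Add one more matrix, $O_0=\operatorname{diag}(\chi_c(j))$, where the $\chi_c$ are distinct nonconstant rows of the Sylvester Hadamard matrix of order $q$. Fix $c,c'$. Then $\chi_c(j)\ne\chi_{c'}(j')$ for at least half of the pairs with $j\ne j'$. If $c\ne c'$, this also holds for half of the pairs with $j=j'$. Therefore

$$\sqrt2\,\|\hat J-J^\circ\|\le\|O_0\hat JO_0-\hat J\|\le\|O_0JO_0-J\|+2\|J-\hat J\|,$$

which proves (18).

### C. A differential inequality

Suppose that $\mathsf M$ does not halt. Take a profile with $\mu>0$, and put $\zeta=[\![\Delta(J)]\!]/\mu=O(1)$. Split the index $j$ into two halves. Every member of $\mathcal D$ then has the form $\operatorname{diag}(G,G)$, so $\|J^\perp\|\le\|J-J^\circ\|$.

The matrix $J'=(J_+)^\circ$ lies in $\mathcal D$ and is positive semidefinite. It satisfies $\|J'\|\le\|J\|$ and $\|J-J'\|\le\|J-J^\circ\|+\|J_-\|$. By Lemma 1 and (18), $[\![\|J-J'\|^2]\!]=O(\zeta^{1/2})\mu$. Applying (17) to $J'$ and using Cauchy–Schwarz, we get

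$$[\![\operatorname{tr}(JAJB)]\!]\ge\big(4\eta-O(\zeta^{1/4})\big)\mu.$$

Define

$$Q(J)=c_*\Delta(J)+\operatorname{tr}(JAJB)-2\eta\|J\|^2,$$

where the absolute integer $c_*$ is so large that the term $O(\zeta^{1/4})$ above is at most $c_*\zeta+\eta$ for all $\zeta\ge0$. Then $[\![Q(J)]\!]\ge\eta\mu$ for every profile in the non-halting case. In the halting case, $Q(P)=-2\eta\|P\|^2$.

Since $\|OJO-J\|^2=2\operatorname{tr}(J^2)-2\operatorname{tr}(JOJO)$, we can write

$$Q(J)=\sum_{k=1}^{k_0}c_k\operatorname{tr}(JA_kJB_k).$$

Here $k_0$ and the $c_k$ are absolute, and $A_k,B_k$ are rational symmetric matrices of operator norm at most one. In particular, $|Q(J)-Q(\tilde J)|=O\big(\|J-\tilde J\|(\|J\|+\|\tilde J\|)\big)$.

Both conclusions extend to all $\Sigma$ with $\|\Sigma-I\|_{\rm op}\le\delta$, for a small absolute rational $\delta\le1/2$.

In the non-halting case, use the profile with map $\Gamma\Sigma^{1/2}$. Its matrix at $tI$ is $\Sigma^{1/2}J_{t\Sigma}\Sigma^{1/2}$, which is within $O(\delta)\|J_{t\Sigma}\|$ of $J_{t\Sigma}$. Hence

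$$\int_0^\infty t^{1/2}\,\mathbb E\,Q(J_{t\Sigma})\,dt\ge0,\qquad\int_0^\infty t^{1/2}\,\mathbb E\|J_{t\Sigma}\|^2dt=O(\Phi_f(I)).\tag{19}$$

In the halting case, direct differentiation shows that $f_P$ obeys the second identity in (3) with $J_\Sigma=P(I+P\Sigma P)^{-1}P$. The matrix $J_{t\Sigma}$ is within $O(\delta)\|P\|/(1+t)$ of $P/(1+t)$. Hence

$$\int_0^\infty t^{1/2}Q(J_{t\Sigma})\,dt\le-\eta\|P\|^2\int_0^\infty\frac{t^{1/2}\,dt}{(1+t)^2}=-\frac\eta2\Phi_P(I).\tag{20}$$

### D. Passage to finite lists

Let $\Sigma(\theta)=I+\sum_k(\theta_kA_k+\theta'_kB_k)$ on the cube $[0,\delta/(2k_0)]^{2k_0}$. By the fundamental theorem of calculus, there is a finite signed measure $\lambda$ on the cube, independent of $\mathsf M$, such that $\int\phi\,d\lambda$ is the average of $-\sum_kc_k\partial_{\theta_k}\partial_{\theta'_k}\phi$ for every smooth $\phi$.

Apply this to $\phi(\theta)=f(t\Sigma(\theta))$, use (3), and integrate against $t^{-3/2}dt$. The second bound in (19) justifies Fubini's theorem. Doing the same for $f_P$, we obtain in the two respective cases

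$$\int\Phi_f(\Sigma(\theta))\,d\lambda\ge0,\qquad\int\Phi_P(\Sigma(\theta))\,d\lambda\le-\frac\eta4\Phi_P(I).$$

Let $\Phi$ be either function. It is monotone and homogeneous, and $\Sigma(\tilde\theta)\preceq(1+2\|\theta-\tilde\theta\|_1)\Sigma(\theta)$. So $\Phi(\Sigma(\theta))$ is at most $2\Phi(I)$ and is Lipschitz in $\theta$ with constant $O(\Phi(I))$. We can therefore replace $\lambda$ by one fixed, finitely supported signed measure with rational points and weights, changing each integral by at most $\eta\Phi(I)/16$.

Add mass $\eta/8$ at $\theta=0$. The integral is now nonnegative for every profile in the non-halting case, and at most $-\eta\Phi_P(I)/16$ in the halting case. Clear denominators. Let $\mathcal B$ list the matrices $\Sigma(\theta)$ of positive weight and $\mathcal A$ those of negative weight, with multiplicity. This gives ii). Since $\sum_{\mathcal A}\Phi_P\le2|\mathcal A|\Phi_P(I)$, it also gives i) with an absolute $\gamma<1$. □

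## Appendix D
## Proof of Lemma 1

### A. Heat flow identities

Let $p=e^u$ be the density of $X+\Gamma Z_\Sigma$, and let $\mathcal G_B=\operatorname{tr}(B\nabla^2)$. Then $\partial_Bp=\frac12\mathcal G_Bp$ and $\partial_Bu=\frac12(\mathcal G_Bu+s^TBs)$. All functions are smooth on a compact torus, so integration by parts has no boundary terms. It gives $\partial_Af=\frac12\mathbb E\,s^TAs$, together with

$$\begin{aligned}\partial_B\,\mathbb E\,s^TAs&=\mathbb E\big[\operatorname{tr}(JAJB)+2s^TA\nabla\mathcal G_Bu-2s^TAJBs\big],\\\mathbb E\,s^TA\nabla\mathcal G_Bu&=\mathbb E\big[s^TAJBs-\operatorname{tr}(JAJB)\big].\end{aligned}$$

These prove (3).

Let $Z_t$ be a standard Brownian motion in $\mathbb R^d\otimes\mathbb R^n$, and put $X_t=X+\Gamma Z_t$. Write $s_t,J_t$ for $s_{tI},J_{tI}$ evaluated at $X_t$. Let $t<t'$. Differentiating the convolution formula for the density once and twice gives

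$$s_{t'}=\mathbb E[s_t|X_{t'}],\qquad J_{t'}=\mathbb E[J_t|X_{t'}]-\operatorname{Cov}(s_t|X_{t'})\preceq\mathbb E[J_t|X_{t'}].\tag{21}$$

By the first identity and (3),

$$\mathbb E\|s_t-s_{t'}\|^2=\mathbb E\|s_t\|^2-\mathbb E\|s_{t'}\|^2=\int_t^{t'}\mathbb E\|J_w\|^2dw.\tag{22}$$

### B. The Hessian hardly depends on the noise

Put $\bar J_t=\mathbb E[J_t|X]$ and $\omega=\int_0^\infty t^{1/2}\,\mathbb E\|J_t-\bar J_t\|^2dt\le\mu$. We prove the following inequality of Korn type:

$$\omega\le4\,[\![\|J^\perp\|^2]\!].\tag{23}$$

Let $T$ be a tensor that is symmetric in its first three indices. Write $T^{ijk}$, with $i,j,k\in\{1,2\}$, for its blocks under the splitting into halves. Applying $\perp$ to the first two indices gives

$$\|T^\perp\|^2=2\|T^{112}\|^2+2\|T^{122}\|^2+\tfrac12\|T^{111}-T^{221}\|^2+\tfrac12\|T^{112}-T^{222}\|^2.$$

On the other hand,

$$\|T\|^2=\|T^{111}\|^2+3\|T^{112}\|^2+3\|T^{122}\|^2+\|T^{222}\|^2.$$

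Use $\|T^{111}\|^2\le2\|T^{122}\|^2+2\|T^{111}-T^{221}\|^2$, and the corresponding bound for $T^{222}$. This gives $\|T\|^2\le4\|T^\perp\|^2$.

For a smooth function $\phi$ with bounded derivatives, the Hermite expansion gives

$$\mathbb E\|\phi(Z_t)-\mathbb E\phi(Z_t)\|^2=\sum_{k\ge1}\frac{t^k}{k!}\big\|\mathbb E\,\phi^{(k)}(Z_t)\big\|^2,$$

where $\phi^{(k)}$ is the tensor of $k$th derivatives. Condition on $X$ and apply this to $J_t$ and to $J_t^\perp$. The tensors that occur for $J_t$ are $-\mathbb E[\nabla^{k+2}u(X_t)|X]$, which are symmetric and of order at least three. Comparing term by term gives $\mathbb E\|J_t-\bar J_t\|^2\le4\,\mathbb E\|J_t^\perp\|^2$, and hence (23).

### C. The Hessian changes slowly with the scale

Given $X$, regard $s_t-s_{t'}$ as a function of the independent standard Gaussian vectors $Z_t/\sqrt t$ and $(Z_{t'}-Z_t)/\sqrt{t'-t}$. By Gaussian integration by parts, its linear coefficients are $\sqrt t\,(\bar J_{t'}-\bar J_t)$ and $\sqrt{t'-t}\,\bar J_{t'}$. Bessel's inequality and (22) give

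$$t\,\mathbb E\|\bar J_t-\bar J_{t'}\|^2+(t'-t)\,\mathbb E\|\bar J_{t'}\|^2\le\int_t^{t'}\mathbb E\|J_w\|^2dw.$$

Set $t'=(1+\delta)t$ with $0<\delta\le1$, and integrate against $t^{-1/2}dt$. Dilating time by $w$ multiplies an integral against $t^{1/2}dt$ by $w^{-3/2}$. Therefore

$$\int_0^\infty t^{1/2}\,\mathbb E\|\bar J_t-\bar J_{t'}\|^2dt\le\delta\mu-\delta(1+\delta)^{-3/2}(\mu-\omega)\le\tfrac32\delta^2\mu+\delta\omega.$$

Passing from $\bar J$ back to $J$ at both times yields

$$\int_0^\infty t^{1/2}\,\mathbb E\|J_t-J_{t'}\|^2dt\le9\omega+5\delta^2\mu.\tag{24}$$

### D. The negative part is small

The distance from $J_t$ to the positive semidefinite cone is $\|(J_t)_-\|$. Hence

$$\|(J_t)_-\|^2\le\|J_t-(J_{t'})_+\|^2=\|(J_{t'})_-\|^2-2\big\langle(J_{t'})_-,J_t-J_{t'}\big\rangle+\|J_t-J_{t'}\|^2.$$

The inner product has nonnegative expectation by (21). Integrating against $t^{1/2}dt$ and using (24), we get

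$$\big(1-(1+\delta)^{-3/2}\big)\,[\![\|J_-\|^2]\!]\le9\omega+5\delta^2\mu.$$

The factor on the left is at least $\delta/2$. Take $\delta=\sqrt{\omega/\mu}$, or let $\delta\to0$ if $\omega=0$. This gives $[\![\|J_-\|^2]\!]\le28\sqrt{\omega\mu}$, and (23) completes the proof. □
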